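# PaCE: Optimal Worst-Day Regret for Mixed-Effects Bandits with Staged Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health studies enroll participants gradually, and treatment effects vary with both the participant and the time since enrollment. Regret bounds for this setting add up the losses of all days. We ask how bad a single day must be. For a study with $K$ stages, $q\ge2$ treatments, and additive user and time effects, we determine the trade-off between cumulative and worst-day regret up to logarithmic factors. With cumulative regret $B\in[\sqrt K,K^{2/3}]$, the minimax regret on the worst day of the study's second half is $(KB^{q-2})^{-1/(2q-1)}$. At the optimal cumulative rate, this is $K^{-q/(4q-2)}$, so the exponent depends on the number of treatments. An algorithm with **Pa**ced and **C**apped **E**xploration (PaCE) attains the whole frontier. The obstruction requires both kinds of effects, and recruiting participants in random order removes it.

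## 1 Introduction

Mobile health (mHealth) studies use bandit algorithms to decide which message, if any, each participant should receive. Participants differ from one another, and their responses change as they spend time in the study. Because enrollment is staggered, a single calendar day involves participants at many different points of their follow-up.

Huch et al. (2024) model this situation by writing the treatment-effect parameter of user $i$ at time $t$ as the sum of a shared effect, a user effect, and a time effect. One user enters at each stage, or day. If $\rho_k$ denotes the regret per participant at stage $k$, their criterion is

$$\mathrm{Regret}_K=\rho_1+\dots+\rho_K.$$

Their analysis of the RoME algorithm bounds each $\rho_k$ by $\tilde O(k^{-1/2})$ and then sums. It uses two assumptions on the design that the algorithm generates (their Assumptions 8 and 9), which they note may be implausible with more than one treatment.

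The individual terms matter in their own right, since a day of poor decisions affects the whole cohort at once. We therefore ask what can be guaranteed on *every* late day, with no assumption on the realized design. It turns out that the bound on the sum survives, while the bound on the terms fails for every algorithm. A trend across enrollment cohorts can line up with a trend in time since enrollment. A previously inferior treatment then becomes competitive for all participants on the same day.

Our contributions are (a) a lower bound on worst-day regret for every cumulative regret budget, (b) the PaCE algorithm, which matches this bound up to logarithmic factors, and (c) a proof that a random recruitment order restores the rate $K^{-1/2}$ on all late days simultaneously. The resulting worst-day rates are as follows.

| Treatments $q$ | 2 | 3 | 4 | $q\to\infty$ |
|---|---|---|---|---|
| Any order, cumulative regret $\tilde O(\sqrt K)$ | $K^{-1/3}$ | $K^{-3/10}$ | $K^{-2/7}$ | $K^{-1/4}$ |
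| Any order, no cumulative constraint | $K^{-1/3}$ | $K^{-1/3}$ | $K^{-1/3}$ | $K^{-1/3}$ |
| Random order, cumulative regret $\tilde O(\sqrt K)$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ |

## 2 Related Work

The closest work is Huch et al. (2024), whose model and stage regret we adopt. They build on the action-centered bandit of Greenewald et al. (2017), and Tomkins et al. (2021) also use random effects for users and time. These papers state their guarantees in terms of cumulative regret.

Liu et al. (2024) study guarantees for individual rounds. In stationary multi-armed and linear bandits, they obtain regret $\tilde O(t^{-1/2})$ at every round $t$, so the instantaneous and cumulative objectives do not conflict. Under staged recruitment with additive effects, we find that this rate is unattainable with two treatments and that the objectives conflict with three.

Other work trades cumulative regret against simple regret or inferential precision (Bubeck et al., 2009; Krishnamurthy et al., 2023; Simchi-Levi and Wang, 2023). In nonstationary bandits, Sahu and Wells (2026) show that maintaining precision $\epsilon$ for the current effects adds regret of order at least $\epsilon^{-2}$. Our criterion requires precision only when a treatment is nearly optimal. The cost $\epsilon^{-2}$ appears as the limit of our frontier as $q\to\infty$. Baek and Farias (2021) and Blanchard and Goyal (2025) study how to divide the cost of exploration among groups, whereas we divide it among days.

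PaCE uses several established ideas. Its independent data layers come from Auer (2002) and Chu et al. (2011), and its cumulative bound alone is a routine consequence of that technique. Exploring with probability inversely proportional to a gap goes back to Abe and Long (1999); see also Foster and Rakhlin (2020). Chen et al. (2024) estimate entries of additive matrices through network flows on a fixed observation pattern, and we use such flows on an adaptively collected one. Our lower bound combines Assouad's method with a variant of the Z-order of Morton (1966).

## 3 Setting

### 3.1 Problem Statement

Fix a known horizon $K\ge3$. A *cell* $c=(i,t)\in\{1,\dots,K\}^2$ represents user $i$ at time $t$ since enrollment, and it belongs to stage $i+t-1$. The study visits stages $1,\dots,K$ in order, taking users in increasing order within a stage. Stage $k$ contains each user $i\le k$ and each time $t\le k$ exactly once.

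There is a control action $0$, and there are $q$ treatments, or *arms*, $1,\dots,q$. In context $S_c$, the differential reward and the gap of arm $a$ are

$$\mu_c(a)=x(S_c,a)^\top(u_i+v_t),\qquad \Gamma_c(a)=\max_{1\le b\le q}\mu_c(b)-\mu_c(a).$$

The feature map $x$ is known. The effects $u_i,v_t\in\mathbb R^d$ are unknown, and we absorb the shared effect into $u_i$. With $\mu_c(0)=0$ and an unknown baseline $g_t$, action $A_c$ yields

$$R_c=g_t(S_c)+\mu_c(A_c)+\xi_c.$$

As in Greenewald et al. (2017), treatment probabilities are clipped.

**Assumption 1.** There are known constants $0<p_-\le p_+<1$. After seeing $S_c$, the algorithm chooses an arm $\bar A_c$ and a probability $P_c\in[p_-,p_+]$. Then $A_c=\bar A_c$ with probability $P_c$, and $A_c=0$ otherwise.

We call the effects, contexts, and baselines together the *environment*.

**Assumption 2.** The environment is drawn before the study, and $\|x(s,a)\|$, $\|u_i\|$, $\|v_t\|$, and $|g_t(s)|$ are at most $1$. Given the environment, the errors $\xi_c$ are independent, mean zero, and $1$-sub-Gaussian. The algorithm's random numbers are independent of the environment and the errors.

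### 3.2 Peak Regret

Let $h(y)=\max(p_-y,p_+y)$. Relative to the optimal clipped policy, the regret of stage $k$ is

$$\rho_k=\frac1k\sum_{c\in\text{stage }k}\Big\{h\big(\max_{1\le a\le q}\mu_c(a)\big)-P_c\,\mu_c(\bar A_c)\Big\}.$$

Each summand lies between $p_-\Gamma_c(\bar A_c)$ and $4$. We study

$$\mathrm{Regret}_K=\sum_{k=1}^K\rho_k\qquad\text{and}\qquad\mathrm{Peak}_K=\max_{K/2<k\le K}\rho_k.$$

The restriction to the second half excludes the opening days, on which any algorithm lacks data.

We write $y\lesssim y'$ or $y=\tilde O(y')$ when $y\le C(\log K)^Cy'$. The constant $C$ may depend on $q,d,p_-,p_+$, and on the constants of Assumption 3 when that assumption is used.

## 4 Algorithm Components

### 4.1 Decoupled Pseudo-Reward

The usual inverse-probability-weighted reward has a distribution that depends on $P_c$, and hence on past data. Clipping lets us remove this dependence. Let $\kappa=\min(p_-,1-p_+)$. Draw $U_c$ uniformly from $[0,1]$, treat when $U_c\le P_c$, and set

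$$Y_c=\kappa^{-1}R_c\big(\mathbf 1\{U_c\le\kappa\}-\mathbf 1\{U_c>1-\kappa\}\big).\tag{1}$$

The first event forces treatment and the second forces control. Thus, given the environment, $Y_c$ is a function of $(\bar A_c,U_c,\xi_c)$ alone. Its conditional mean is $\mu_c(\bar A_c)$ for every baseline.

### 4.2 Estimation via Layered Least Squares

Stack the effects in $\theta\in\mathbb R^{2Kd}$. Let $\phi_c(a)$ contain $x(S_c,a)$ in the blocks of user $i$ and time $t$, with zeros elsewhere, so that $\mu_c(a)=\phi_c(a)^\top\theta$.

Set $\delta_\ell=2^{2-\ell}$ for $\ell=0,\dots,L$, where $L$ is the least integer with $\delta_L\le K^{-1/2}$. Layer $\ell$ stores a collection $D_\ell$ of pairs $(\phi,Y)$. At the current cell $c$, define

$$V_\ell=K^{-1}I+\sum_{D_\ell}\phi\phi^\top,\qquad \hat\mu_\ell(a)=\phi_c(a)^\top V_\ell^{-1}\sum_{D_\ell}\phi Y,\qquad w_\ell(a)=\|\phi_c(a)\|_{V_\ell^{-1}}.$$

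With $\beta=\sqrt2+\kappa^{-1}\sqrt{20\log\{2q(L+1)K^5\}}$, each layer gives a lower confidence bound on the gap:

$$\underline\Gamma_\ell(a)=\max_b\{\hat\mu_\ell(b)-\beta w_\ell(b)\}-\hat\mu_\ell(a)-\beta w_\ell(a).$$

Arm $a$ is *$\ell$-eligible* if $\underline\Gamma_m(a)\le2\delta_\ell$ for all $m<\ell$.

### 4.3 Paced and Capped Exploration

A *pace* $\epsilon$ limits the daily cost of exploration. Each cell independently draws at most one *ticket*, which equals $(\ell,a)$ with probability

$$\eta_\ell=\frac{\min(1,\epsilon/\delta_\ell)}{q(L+1)}.$$

A *cap* $B$ limits the total cost: a ticket is used only while $w_\ell(a)^2\ge\delta_\ell/B$. For large gaps, this collects far more data than is needed to rule the arm out now. The surplus prepares for a later day on which the arm may be competitive.

## 5 The PaCE Algorithm

### 5.1 Algorithm Description

**Algorithm 1: PaCE$(\epsilon,B)$.** Start with empty layers. At each cell $c$:

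1. Observe $S_c$ and draw a ticket.
2. If the ticket is $(\ell,a)$, the arm $a$ is $\ell$-eligible, and $w_\ell(a)^2\ge\delta_\ell/B$, set $\bar A_c=a$. We then say that $c$ is *filed* in layer $\ell$. Otherwise, choose $\bar A_c\in\arg\min_a\max_{m\le L}\underline\Gamma_m(a)$.
3. Let $m$ minimize $w_m(\bar A_c)$. Set $P_c=p_+$ if $\hat\mu_m(\bar A_c)\ge0$, and $P_c=p_-$ otherwise.
4. Randomize as in Section 4.1 and observe $R_c$. If $c$ is filed in layer $\ell$, add $(\phi_c(\bar A_c),Y_c)$ to $D_\ell$.

The algorithm maintains $O(\log K)$ ridge regressions and runs in polynomial time.

### 5.2 Regret Bounds

For an integer $r\ge1$ and $B\in[\sqrt K,\infty]$, define

$$\epsilon_r(B)=\big\{K\min(B,K^{2/3})^{r-1}\big\}^{-1/(2r+1)}.$$

The bound on peak regret for arbitrary recruitment orders uses one more assumption.

**Assumption 3.** The effects are nonrandom. The contexts are i.i.d. on a finite set whose elements each have probability at least $\nu>0$. For each context $s$, the differences $x(s,a)-x(s,b)$ between arms span a space of dimension at most $r$.

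For $q\ge2$, the last condition always holds with $r=q-1$.

**Theorem 1.** *Let $\sqrt K\le B\le K^{2/3}$ and $\epsilon=\epsilon_r(B)$. Under Assumptions 1 and 2, PaCE$(\epsilon,B)$ satisfies $\mathrm{Regret}_K\lesssim B$ with probability at least $1-1/K$. If Assumption 3 also holds, then with probability at least $1-1/K$,*

$$\mathrm{Regret}_K\lesssim B\qquad\text{and}\qquad\mathrm{Peak}_K\lesssim\epsilon_r(B).$$

All proofs are in Appendix A. The exponent can be understood as follows. At resolution $\delta$, the time effects fall into about $\delta^{-r}$ classes. A typical user has therefore had about $K\delta^r$ earlier occasions on which today's best arm was within $\delta$ of optimal. The pace permits exploration on a fraction $\epsilon/\delta$ of them, and the cap permits $B/\delta$ observations. Precision $\epsilon$ requires $\epsilon^{-2}$ observations. Equating the three counts gives $\epsilon=\epsilon_r(B)$.

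This rate is optimal even without contexts. Let $\mathcal M_q$ be the class of environments satisfying Assumption 2 with one context, standard basis features in $\mathbb R^q$, zero baseline, and standard normal errors.

**Theorem 2.** *Let $q\ge2$ and $B\in[\sqrt K,\infty]$. Suppose an algorithm obeying Assumption 1 has $\mathbb E\,\mathrm{Regret}_K\le B$ throughout $\mathcal M_q$. Then, in some environment in $\mathcal M_q$,*

$$\mathbb E\,\mathrm{Peak}_K\ \ge\max_{K/2<k\le K}\mathbb E\rho_k\ \ge\ c_0\,\frac{\epsilon_{q-1}(B)}{\log K},$$

*where $c_0>0$ depends only on $q$ and $p_-$. This remains true if the algorithm knows the time effects.*

Since $\rho_k\le4$, Theorem 1 also holds in expectation, and the two theorems match.

**Corollary 1.** *Let $q\ge2$ and $\sqrt K\le B\le K^{2/3}$. Among algorithms with expected cumulative regret $\tilde O(B)$ on $\mathcal M_q$, the minimax expected peak regret is*

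$$\tilde\Theta\big((KB^{q-2})^{-1/(2q-1)}\big).$$

*With no cumulative constraint, it is $\tilde\Theta(K^{-1/3})$.*

With two treatments, one algorithm is therefore optimal for both criteria. With three or more, optimal peak regret forces cumulative regret of order $K^{2/3}$, up to logarithmic factors.

The lower bound relies on an alignment between the order of the users and the order of the time effects. Breaking either order removes the obstruction.

**Assumption 4.** The $K\times K$ array $(S_{i,t},\Gamma_{i,t}(\cdot))$ has exchangeable rows or exchangeable columns.

This holds when an arbitrary pool of users, each with an effect and a context trajectory, is recruited in uniformly random order. With i.i.d. contexts and nonrandom effects, it also holds when either kind of effect is absent, or when $q=1$.

**Theorem 3.** *Under Assumptions 1, 2, and 4, with probability at least $1-1/K$, PaCE$(K^{-1/2},\infty)$ satisfies $\rho_k\lesssim\sqrt K/k$ for all $k\le K$. In particular,*

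$$\mathrm{Regret}_K\lesssim\sqrt K\qquad\text{and}\qquad\mathrm{Peak}_K\lesssim K^{-1/2}.$$

Theorem 3 allows any context space and needs no eigenvalue condition. Both rates are optimal up to logarithmic factors for $q\ge2$ (Remark 1 in Appendix A.4).

## 6 Discussion

With either user effects or time effects alone, every late day can have regret $\tilde O(K^{-1/2})$. With both, the worst day can be polynomially worse, and its optimal exponent depends on the number of treatments and the cumulative budget. When participants are identified before they start, randomizing their starting order removes this loss.

Our results have several limitations. We have not optimized logarithmic factors or the dependence of constants on $q$ and $d$, and we have not evaluated PaCE empirically. Contexts may not react to past actions. For arbitrary recruitment orders, the upper bound on peak regret requires finitely many contexts, and the frontier for continuous contexts remains open. It would also be useful to know how the frontier changes under the network cohesion that RoME exploits.

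## A Regret Bounds

### A.1 Preliminaries

We use two standard facts. The first is the elliptical potential bound (Abbasi-Yadkori et al., 2011).

**Lemma 1.** *Let $\phi_1,\dots,\phi_n$, with $n\le K^2$, be feature vectors involving at most $m$ users and $m$ times. If $M_j\succeq K^{-1}I+\sum_{j'<j}\phi_{j'}\phi_{j'}^\top$ for each $j$, then*

$$\sum_j\min\big(1,\|\phi_j\|_{M_j^{-1}}^2\big)\le4md\log(1+2K^3).$$

*Proof.* It suffices to treat the case of equality in the hypothesis. Since $\min(1,y)\le2\log(1+y)$, the matrix determinant lemma bounds the sum by $2\log\det(I+K\sum_j\phi_j\phi_j^\top)$. The vectors span at most $2md$ dimensions and have squared norm at most $2$. ∎

**Lemma 2.** *Let $X_1,\dots,X_n\in[0,H]$ be adapted to a filtration, and let $m_j$ be the conditional mean of $X_j$ given the past. With probability at least $1-2e^{-y}$, each of $\sum X_j$ and $\sum m_j$ is at most twice the other plus $2Hy$.*

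*Proof.* Rescale so that $H=1$. By convexity, the conditional means of $e^{X_j}$ and $e^{-X_j}$ are at most $e^{2m_j}$ and $e^{-m_j/2}$. Apply Markov's inequality to $\exp\sum(X_j-2m_j)$ and $\exp\sum(m_j/2-X_j)$. ∎

Below, Lemma 2 is applied polynomially many times in $K$, always with $y$ a sufficiently large multiple of $\log K$. The total failure probability is then at most $K^{-2}$, and we work on the event that all these applications succeed.

For $\sqrt K\le B\le K^{2/3}$ and $\epsilon=\epsilon_r(B)$, put $\delta_*=B\epsilon^2$. The identity $KB^{r-1}\epsilon^{2r+1}=1$ gives

$$K^{-1/3}\le\epsilon\le\delta_*\le1,\qquad K\epsilon^3\delta_*^{\,r-1}=1,\qquad\delta_*^{\,r}=\frac{B}{K\epsilon}.\tag{2}$$

Also, whenever $\epsilon\ge K^{-1/2}$, every layer satisfies

$$(\delta_\ell\eta_\ell)^{-1}\lesssim\sqrt K.\tag{3}$$

### A.2 Derivation of Confidence Bounds

Let $\mathcal E$ be the event that $|\hat\mu_\ell(a)-\mu_c(a)|\le\beta w_\ell(a)$ for every visited cell, layer, and arm.

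**Lemma 3.** $\Pr(\mathcal E)\ge1-K^{-3}$.

*Proof.* Fix $\ell$. Condition on the environment, on all tickets, and on $(U_c,\xi_c)$ for every cell whose ticket names a layer below $\ell$.

Filing in a layer depends only on the lower layers and on that layer's own feature vectors. Moreover, (1) does not depend on $P_c$. By induction over cells, the conditioning therefore determines the contents of the layers below $\ell$, and also which cells are filed in layer $\ell$. The pseudo-rewards of those cells remain independent and unbiased.

Given $U_c$, the mean of $Y_c$ lies in $[-3/\kappa,3/\kappa]$, and the remainder is sub-Gaussian with variance proxy $\kappa^{-2}$. By Hoeffding's lemma, the centered pseudo-reward has variance proxy $10/\kappa^2$. Now

$$\hat\mu_\ell(a)-\mu_c(a)=\sum_{D_\ell}\phi_c(a)^\top V_\ell^{-1}\phi\,(Y-\phi^\top\theta)-K^{-1}\phi_c(a)^\top V_\ell^{-1}\theta.$$

The squared coefficients in the first term sum to at most $w_\ell(a)^2$. The second term is at most $\sqrt2\,w_\ell(a)$ in absolute value, because $\|\theta\|^2\le2K$ and $V_\ell^{-1}\preceq KI$. Each inequality in $\mathcal E$ thus fails with probability at most $\{q(L+1)K^5\}^{-1}$. A union bound finishes the proof. ∎

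On $\mathcal E$ we have $\underline\Gamma_\ell(a)\le\Gamma_c(a)$. Hence **every arm with gap at most $2\delta_\ell$ is $\ell$-eligible**.

We next relate regret to widths. At cell $c$, define

$$W_{\ell,c}=\max\{w_\ell(a):\Gamma_c(a)\le\delta_\ell\},\qquad \zeta_c=h(\mu_c(\bar A_c))-P_c\mu_c(\bar A_c),$$

and let $\lambda_c=\max\{\Gamma_c(\bar A_c),\zeta_c\}\in[0,4]$. Since $h$ is $1$-Lipschitz, the regret of the cell is at most $2\lambda_c$. Define the *charge* $\chi_c$ to be $4\delta_m$ if $c$ is filed in layer $m$, and $0$ if it is not filed.

**Lemma 4.** *On $\mathcal E$, if $\lambda_c>\chi_c$, then $\lambda_c\le8\beta\min(1,W_{\ell,c})$ for every $\ell$ with $\delta_\ell\ge\lambda_c$.*

*Proof.* Since $\lambda_c\le4\le8\beta$, it suffices to show $\lambda_c\le8\beta W_{\ell,c}$. Both $\bar A_c$ and an optimal arm have gap at most $\delta_\ell$, so their widths in layer $\ell$ are at most $W_{\ell,c}$.

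If $\lambda_c=\zeta_c>0$, then Step 3 estimated the wrong sign. Thus $\zeta_c\le|\mu_c(\bar A_c)|\le\beta\min_mw_m(\bar A_c)\le\beta W_{\ell,c}$.

Otherwise $\lambda_c=\Gamma_c(\bar A_c)$, and $\mathcal E$ gives $\underline\Gamma_\ell(\bar A_c)\ge\lambda_c-4\beta W_{\ell,c}$. There are two cases.

- If $c$ is not filed, comparison with an optimal arm in Step 2 gives $\underline\Gamma_\ell(\bar A_c)\le0$.
- If $c$ is filed in layer $m$, then $4\delta_m<\lambda_c\le\delta_\ell$, so $\ell<m$. Eligibility gives $\underline\Gamma_\ell(\bar A_c)\le2\delta_m<\lambda_c/2$.

In both cases $\lambda_c/2\le4\beta W_{\ell,c}$. ∎

Each charge is at most $16$ and has conditional mean at most $\sum_m4q\eta_m\delta_m\le4\epsilon$. Lemma 2 therefore gives, for every $k$,

$$\sum_{c\in\text{stage }k}\chi_c\lesssim k\epsilon+1.\tag{4}$$

### A.3 Proof of Theorem 1

**Bounding the cumulative regret.** We show that, on $\mathcal E$, the sum of $\lambda_c$ over the first $k$ stages is $\tilde O(kB)$ for every $k$. Summation by parts against the weights $1/k$ then gives $\mathrm{Regret}_K\lesssim B$.

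A cell filed in layer $\ell$ has $\min(1,w_\ell(\bar A_c)^2)\ge\delta_\ell/(4B)$. By Lemma 1, the first $k$ stages contain $\tilde O(kB/\delta_\ell)$ such cells. Hence the cells with $\lambda_c\le\chi_c$ contribute $\tilde O(kB)$. The cells with $\lambda_c\le256\beta^2K^{-1/2}$ contribute $\tilde O(k^2K^{-1/2})$, which is also $\tilde O(kB)$.

Every other cell has $\lambda_c\in(\delta_\ell/2,\delta_\ell]$ for a layer with $\delta_\ell>256\beta^2K^{-1/2}$. By Lemma 4, the cell is *$\ell$-open*, meaning that some $\ell$-eligible arm has $w_\ell(a)>\delta_\ell/(16\beta)$. Such an arm satisfies $w_\ell(a)^2>\delta_\ell/B$.

Whether a cell is $\ell$-open is determined before its ticket is drawn. With conditional probability at least $\eta_\ell$, an $\ell$-open cell is filed in layer $\ell$ with width above $\delta_\ell/(16\beta)$. Lemma 1 permits $\tilde O(k/\delta_\ell^2)$ such filings, so Lemma 2 bounds the number of $\ell$-open cells by $\tilde O(k/(\eta_\ell\delta_\ell^2))$. By (3), the remaining cells at this scale contribute $\tilde O(k\sqrt K)$. Summing over layers proves the claim.

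**Bounding the widths.** Now impose Assumption 3. Fix a context $s$ and a layer $\ell$ with $\delta_\ell\ge\delta_*$. Project the unit ball onto the span of the differences $x(s,a)-x(s,b)$. Partition the ball into $M\le C\delta_\ell^{-r}$ *classes* whose projections have diameter at most $\delta_\ell/4$. Replacing both $u_i$ and $v_t$ by members of their classes changes every gap in context $s$ by at most $\delta_\ell$.

Let $N_i$ count the users $j\le i$ whose effects lie in the class of $u_i$. Define $N'_t$ in the same way for times. Set

$$N_c=\min(N_i,N'_t),\qquad \eta=\Pr(S_c=s)\,\eta_\ell,\qquad Z_{\ell,s,c}=(N_c\eta)^{-1/2}+N_c^{-1}\eta^{-3/2}.$$

These quantities are nonrandom, and $\eta\gtrsim\epsilon/\delta_\ell$ by (2).

**Lemma 5.** *On $\mathcal E$, every visited cell with context $s$ satisfies*

$$\min(1,W_{\ell,c})\lesssim\sqrt{\delta_\ell/B}+Z_{\ell,s,c}.$$

*Proof.* Fix $c=(i,t)$ and an arm $a$ whose gap at $c$ in context $s$ is at most $\delta_\ell$. Put $n=N_c-1$. We may assume that $n\eta$ and $n^2\eta^3$ both exceed a large multiple of $\log K$, since otherwise $Z_{\ell,s,c}\gtrsim1$.

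Choose $n$ earlier users in the class of $u_i$ and $n$ earlier times in the class of $v_t$. *Mark* a cell if its context is $s$ and its ticket is $(\ell,a)$. Marks are independent, each with probability $\eta$. Let $I'$ contain the chosen users $j$ with $(j,t)$ marked. Let $T'$ contain the chosen times $t'$ with $(i,t')$ marked.

By Lemma 2, both sets have size between $n\eta/4$ and $4n\eta$. Conditional on these sets, apply Lemma 2 to the marks in $I'\times T'$. This rectangle contains $Q\gtrsim n^2\eta^3$ marked cells, with $\tilde O(n\eta^2+1)$ in each row and each column.

Every marked $(j,t')\in I'\times T'$ gives the identity

$$\phi_{i,t}(a)=\phi_{i,t'}(a)-\phi_{j,t'}(a)+\phi_{j,t}(a).$$

Averaging the $Q$ identities yields $\phi_c(a)=\sum_{c'}f_{c'}\phi_{c'}(a)$, where the sum runs over marked cells from earlier stages. The coefficients satisfy

$$\|f\|_1=3,\qquad\|f\|_2^2\le3\|f\|_\infty\lesssim\frac{n\eta^2+1}{n^2\eta^3}\lesssim Z_{\ell,s,c}^2.$$

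At each of these cells, arm $a$ has gap at most $2\delta_\ell$ and is therefore $\ell$-eligible on $\mathcal E$. So either the cell was filed in layer $\ell$, or its width was already below $\sqrt{\delta_\ell/B}$.

The filed cells contribute at most $\|f\|_2$ to the $V_\ell^{-1}$-norm of the sum, because $V_\ell$ dominates the sum of their outer products. The others contribute at most $\|f\|_1\sqrt{\delta_\ell/B}$, because $V_\ell$ only grows. ∎

**Bounding the peak regret.** Fix $k>K/2$. Within each class, $N_i$ takes the successive values $1,2,\dots$, and so does $N'_t$. Stage $k$ contains each user and each time up to $k$ once. Therefore

$$\frac1k\sum_{c\in\text{stage }k}\frac1{N_c\eta}\le\frac{2M(1+\log K)}{k\eta}\lesssim\frac{\delta_\ell^{1-r}}{K\epsilon}\le\frac{\delta_*^{1-r}}{K\epsilon}=\epsilon^2,$$

where the last step is (2). By Jensen's inequality and $\eta\gtrsim\epsilon$, the stage average of $Z_{\ell,s,c}$ is $\tilde O(\epsilon+\epsilon^2\eta^{-1/2})=\tilde O(\epsilon)$. The same holds for $Z_c$, the sum of $Z_{\ell,s,c}$ over all contexts and all layers with $\delta_\ell\ge\delta_*$.

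Consider a cell with $\lambda_c>\chi_c$. Take the largest $\ell$ with $\delta_\ell\ge\max(\lambda_c,\delta_*)$. Since $\delta_L<\delta_*$, we have $\delta_\ell<2\max(\lambda_c,\delta_*)$. Lemmas 4 and 5, with $\delta_*/B=\epsilon^2$, give

$$\lambda_c\lesssim\sqrt{\lambda_c/B}+\epsilon+Z_c.$$

Solving this inequality yields $\lambda_c\lesssim1/B+\epsilon+Z_c\lesssim\epsilon+Z_c$. The remaining cells are covered by (4). Hence $\rho_k\lesssim\epsilon$ for all $k>K/2$. The total failure probability is at most $K^{-3}+K^{-2}\le1/K$. ∎

### A.4 Proof of Theorem 2

We first construct a bounded sequence in which, over every lag, some coordinate increases substantially.

**Lemma 6.** *Let $r\ge1$ and $n=\lceil r^{-1}\log_2K\rceil$. There are $z_1,\dots,z_K\in[0,1]^r$ such that, whenever $1\le i<i+j\le K$,*

$$\max_{a\le r}\,(z_{i+j,a}-z_{i,a})\ge\frac{(j/K)^{1/r}}{2e(n+1)}.$$

*Proof.* Write $i-1$ in binary with $rn$ digits, most significant first. Cut this string into blocks $\omega_1(i),\dots,\omega_n(i)\in\{0,1\}^r$. With $\tau=n/(2n+2)$, set

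$$z_i=(1-\tau)\sum_{m=1}^n\tau^{m-1}\omega_m(i).$$

Suppose the strings for $i$ and $i+j$ first differ at position $a$ of block $m$. That digit is $0$ for $i$ and $1$ for $i+j$. Using $(2\tau)^n\ge1/e$, we get

$$z_{i+j,a}-z_{i,a}\ge(1-\tau)\tau^{m-1}-\tau^m=\frac{\tau^{m-1}}{n+1}\ge\frac{2^{1-m}}{e(n+1)}.$$

The first $m-1$ blocks agree, so $j<2^{r(n-m+1)}$. Since $2^n\le2K^{1/r}$, it follows that $2^{1-m}\ge(j/K)^{1/r}/2$. ∎

**The environments.** Put $r=q-1$, $B_0=\min(B,K^{2/3})$, $\epsilon=\epsilon_r(B)$, and $\delta_*=B_0\epsilon^2$. With $n$ as in Lemma 6, define

$$\Lambda=4e\sqrt r\,(n+1),\qquad\gamma_j=\frac{(j/K)^{1/r}}{\Lambda},\qquad J=\frac{B_0}{\epsilon},\qquad\alpha=\frac{c_1\epsilon}{\Lambda},$$

where $c_1\le1/2$ is a small constant chosen below. By (2), we have $J\le K$ and $\gamma_J=\delta_*/\Lambda\ge2\alpha$. For $\sigma\in\{-1,1\}^K$, let

$$u_i=\Big(-\frac{z_i}{2\sqrt r},\ \sigma_i\alpha\Big),\qquad v_t=\Big(\frac{z_{K+1-t}}{2\sqrt r},\ 0\Big).$$

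These environments belong to $\mathcal M_q$ and share the same time effects.

At stage $K-j$, user $i$ has $K+1-t=i+j$. For $j\ge1$, Lemma 6 shows that arm $q$ has gap at least $\gamma_j-\alpha$ for every user. At stage $K$, the first $q-1$ arms have mean $0$, and arm $q$ has mean $\sigma_i\alpha$.

Suppose, for a contradiction, that $\mathbb E_\sigma\rho_k\le p_-\alpha/9$ for every $\sigma$ and every $k>K/2$. From here on, $\mathbb E$ also averages over uniformly random signs.

**Arm $q$ is rarely tried.** For $1\le j<K/2$, let $m_j\le K$ be the expected number of cells in stage $K-j$ with $\bar A_c=q$. Then

$$p_-(\gamma_j-\alpha)\,m_j\le K\,\mathbb E\rho_{K-j}.\tag{5}$$

The supposed daily bound gives $\gamma_jm_j\le2K\alpha$. For $j\le J$ we have $\gamma_J/\gamma_j\le J/j$, and so

$$\sum_{j\le J}m_j\le\frac{2K\alpha J(1+\log K)}{\gamma_J}.$$

For $j>J$ we have $\gamma_j-\alpha\ge\gamma_J/2$. Thus (5) and the cumulative bound give

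$$\sum_{j>J}m_j\le\frac{2KB_0}{p_-\gamma_J}.$$

This also holds when $B>B_0$, because then $J=K$ and the sum is empty. Adding the two bounds,

$$\frac1K\sum_{1\le j<K/2}m_j\le\epsilon^{-2}\Big\{2c_1(1+\log K)+\frac{2\Lambda}{p_-}\Big\}\le C\Lambda\epsilon^{-2},$$

where $C$ depends only on $q$ and $p_-$.

Let $I=\{i:K/2<i\le K\}$, so that $|I|\ge K/2$. Let $H_i$ count the cells of user $i$ before stage $K$ with $\bar A_c=q$. The users in $I$ appear only in the second half of the study. Hence, for small enough $c_1$,

$$\frac{\alpha^2}{|I|}\sum_{i\in I}\mathbb EH_i\le\frac{2Cc_1^2}{\Lambda}\le\frac14.\tag{6}$$

**The last stage has large regret.** Consider the history through the choice of arm for user $i$ at stage $K$. Flipping $\sigma_i$ shifts by $2\alpha$ only that user's rewards under arm $q$. By the chain rule, the Kullback–Leibler divergence between the two laws of this history is at most $2\alpha^2\mathbb E_\sigma H_i$.

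Read the choice of arm $q$ as the guess $\sigma_i=1$, and any other choice as the guess $\sigma_i=-1$. By the inequalities of Pinsker and Jensen, the guess is wrong with probability at least $(1-\alpha\sqrt{\mathbb EH_i})/2$. A wrong guess costs at least $p_-\alpha$. Jensen's inequality and (6) now give

$$\mathbb E\rho_K\ge\frac{p_-\alpha}{2K}\sum_{i\in I}\big(1-\alpha\sqrt{\mathbb EH_i}\big)\ge\frac{p_-\alpha}{8},$$

a contradiction. Since $\Lambda=O(\log K)$, the theorem follows. ∎

For $q=2$, the sequence $z_i=i/K$ also satisfies Lemma 6. The $K^{-1/3}$ barrier therefore arises already with a known linear time trend.

**Remark 1.** Take instead $z_i=0$ and $\alpha=1/(2\sqrt K)$. Each user has at most $K$ observations, so the testing argument applies to every user at every stage and gives $\mathbb E\rho_k\ge p_-/(8\sqrt K)$ for all $k$. Here the users are i.i.d. and there are no time effects. Thus both rates in Theorem 3 are optimal, and cumulative budgets of order below $\sqrt K$ are infeasible.

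### A.5 Proof of Theorem 3

**Lemma 7.** *Under Assumption 4 with $B=\infty$, on $\mathcal E$, every stage $k$ and layer $\ell$ satisfy*

$$\sum_{c\in\text{stage }k}\min(1,W_{\ell,c}^2)\lesssim1/\eta_\ell.$$

*Proof.* We treat exchangeable rows. The argument uses only data from stages before $k$, so it applies to columns after interchanging users and times.

Draw tickets for all $K^2$ cells and append them to the array. Its rows remain exchangeable. Call a cell *useful* if its ticket is $(\ell,a)$ for an arm with $\Gamma_c(a)\le\delta_\ell$, and assign it the vector $\phi_c(a)$. On $\mathcal E$, every visited useful cell is filed in layer $\ell$.

Split the users $1,\dots,k$ into consecutive groups, giving the group that starts at $i_0$ the size

$$n=\min\big(i_0,\ \lceil(k-i_0+1)/2\rceil\big).$$

Each step doubles $i_0$ or at least halves the number of remaining users, so there are $O(\log K)$ groups. Fix one of them, and define

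$$\mathcal I=\{i_0,\dots,i_0+n-1\},\qquad\mathcal J=\{i_0-n+1,\dots,i_0\},\qquad\mathcal T=\{t_i:i\in\mathcal I\},$$

where $t_i=k+1-i$. Since $n\le(K-i_0+2)/2$,

$$K-j+1\le3(K-i+1)\qquad\text{for all }j\in\mathcal J,\ i\in\mathcal I.\tag{7}$$

For $j\in\mathcal J$, $j\le y\le K$, and $t\in\mathcal T$, let $\bar V$ be $K^{-1}I$ plus the outer products of the vectors of the useful cells in

$$\{(j',t'):j'\in\mathcal J,\ j'<j,\ t'\in\mathcal T\}\ \cup\ \{(y,t'):t'\in\mathcal T,\ t'<t\}.$$

Define

$$\psi_j(y,t)=\max_{a:\,\Gamma_{y,t}(a)\le\delta_\ell}\min\big(1,\|\phi_{y,t}(a)\|_{\bar V^{-1}}^2\big).$$

This quantity is nonincreasing in $j$. It depends on $y$ only through the contents of row $y$, since relabeling that user merely permutes coordinates. For $i\in\mathcal I$, all cells entering the matrix for $\psi_{i_0}(i,t_i)$ belong to stages before $k$. Thus, on $\mathcal E$,

$$\min(1,W_{\ell,(i,t_i)}^2)\le\psi_{i_0}(i,t_i).\tag{8}$$

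We bound the sum of the right side in three steps, none of which conditions on $\mathcal E$.

**Step 1.** Condition on the environment, and reveal the tickets of $\mathcal J\times\mathcal T$ row by row, in increasing order. The value $\psi_j(j,t)$ and a maximizing arm $a$ are determined before the ticket of $(j,t)$ is revealed. That ticket equals $(\ell,a)$ with probability $\eta_\ell$. By Lemma 1, the sum of $\psi_j(j,t)$ over the cells where this happens is $\tilde O(n)$. Lemma 2 then gives

$$\sum_{j\in\mathcal J}\sum_{t\in\mathcal T}\psi_j(j,t)\lesssim n/\eta_\ell.$$

**Step 2.** Let $\mathcal F_j$ be generated by the unordered collection of all $K$ rows together with rows $1,\dots,j-1$. By exchangeability, row $j$ is conditionally uniform among the remaining rows. Hence

$$F_j(t):=\mathbb E\{\psi_j(j,t)\mid\mathcal F_j\}=\frac1{K-j+1}\sum_{y=j}^K\psi_j(y,t).$$

Apply Lemma 2 to the row sums $\sum_{t\in\mathcal T}\psi_j(j,t)\in[0,n]$. Together with Step 1, this gives

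$$\sum_{j\in\mathcal J}\sum_{t\in\mathcal T}F_j(t)\lesssim n/\eta_\ell.$$

**Step 3.** For every $i\in\mathcal I$ and $j\in\mathcal J$, monotonicity and (7) imply

$$\mathbb E\{\psi_{i_0}(i,t_i)\mid\mathcal F_i\}=\frac1{K-i+1}\sum_{y=i}^K\psi_{i_0}(y,t_i)\le3F_j(t_i).$$

Average over $j\in\mathcal J$ and sum over $i\in\mathcal I$. By Step 2, these conditional means sum to $\tilde O(1/\eta_\ell)$. A further application of Lemma 2 gives $\sum_{i\in\mathcal I}\psi_{i_0}(i,t_i)\lesssim1/\eta_\ell$. Combining this with (8) and summing over the groups proves the lemma. ∎

**Overall bound.** Let $\epsilon=K^{-1/2}$, and work on $\mathcal E$. Any cell with $\lambda_c>\max(\chi_c,\delta_L)$ has $\lambda_c\in(\delta_\ell/2,\delta_\ell]$ for some $\ell$. Lemma 4 then gives

$$\lambda_c\le\frac{2\lambda_c^2}{\delta_\ell}\le\frac{128\beta^2}{\delta_\ell}\min(1,W_{\ell,c}^2).$$

Using (4), Lemma 7, and (3), we conclude that, simultaneously for all $k\le K$,

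$$k\rho_k\lesssim(k\epsilon+1)+k\delta_L+\sum_{\ell=0}^L\frac1{\delta_\ell\eta_\ell}\lesssim\sqrt K.$$

The total failure probability is again at most $K^{-3}+K^{-2}\le1/K$. ∎

## B Notation Guide

- $c=(i,t)$: user $i$ at time $t$ since enrollment, in stage $i+t-1$
- $\mu_c(a)$, $\Gamma_c(a)$: differential reward and gap of arm $a$
- $\rho_k$: regret per participant at stage $k$
- $\epsilon$, $B$: pace and cap
- $\delta_\ell$, $\eta_\ell$: gap scale and ticket probability of layer $\ell$
- $\delta_*=B\epsilon^2$: gap scale at which the cap allows precision $\epsilon$
- $W_{\ell,c}$: largest width in layer $\ell$ among arms with gap at most $\delta_\ell$
- $\lambda_c$, $\chi_c$: loss and exploration charge at cell $c$
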